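# A Short Proof of the Convergence of Model-Based Temporal Difference Learning for Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short proof is given that Model-Based Temporal Difference Learning converges to the optimal value function when the policy is greedy in the limit. The theorem is due to van Hasselt and Wiering, and it is proved here at full strength, with unbounded rewards of finite variance and random, state-dependent learning rates. No theorem from stochastic approximation is assumed. One inequality for scalar running averages is derived from martingale convergence and used twice: on the absolute rewards to show that the values are bounded, and on the errors to show that they vanish.**

## I. Introduction

In Reinforcement Learning (RL), an agent with a model of its environment needs only the values of states in order to act, since it can compare actions by looking one step ahead. Model-Based TD-Learning selects actions in this way and learns the values by Temporal Difference Learning, TD(0) [1]. Van Hasselt and Wiering [2, Theorem 4] showed that the values converge to the optimal ones if the policy is greedy in the limit with infinite exploration (GLIE).

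Their proof introduces three auxiliary value functions and twice invokes a lemma of Singh et al. [3]. That lemma belongs to the theory of asynchronous stochastic approximation [4]–[6], and it carries most of the difficulty. The difficulty is a circularity. The noise in an update can be averaged out once the values are known to be bounded, but the usual way to bound the values is to control that same noise. The general theory resolves this by rescaling the process.

We avoid the circularity by bounding the values, on each sample path, in terms of running averages of the absolute rewards. The second moments of the rewards have a bound that does not involve the values, so these averages are easy to control. The limit superior $L$ of the error is then finite and satisfies $L\le\gamma L$, where $\gamma<1$ is the discount factor. The only results used without proof are the Bellman optimality equation and the convergence theorem for square-integrable martingales.

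Section II fixes the setting and reviews earlier work. Section III contains the whole proof, and Section IV compares it with the earlier ones.

## II. Reinforcement Learning

We consider a Markov Decision Process $(S,A,R,T)$ with discount factor $0\le\gamma<1$, where:

- $S$ and $A$ are finite sets of states and actions.
- $T(s,a,s')$ is the probability that action $a$ leads from $s$ to $s'$.
- $R(s,a,s')$ is the mean reward of that transition.

At time $t$ the agent is in state $s_t$ and has a policy $\pi_t$ and learning rates $\alpha_t(s)$, which may depend on the past. As in [2], the $\sigma$-field $P_t$ describes the history up to this point, before the action is drawn. Given $P_t$, the action $a_t$ is drawn from $\pi_t(s_t,\cdot)$, then $s_{t+1}$ from $T(s_t,a_t,\cdot)$, and then a reward $r_t$ with mean $R(s_t,a_t,s_{t+1})$. We write $E_t\{\cdot\}$ for $E\{\cdot\mid P_t\}$, $\|\cdot\|$ for the maximum norm, and w.p.1 for "with probability one".

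The reward of each transition has finite variance. There are finitely many transitions, so for some constant $C$ and all $t$,

$$E_t\{r_t^2\}\le C. \tag{1}$$

### A. Values and Q-Functions

For any $V:S\to\mathbb R$, the one-step lookahead values are

$$Q_V(s,a)=\sum_{s'}T(s,a,s')\big(R(s,a,s')+\gamma V(s')\big).$$

Let $V^*$ be the optimal value function and let $Q^*=Q_{V^*}$. The Bellman optimality equation states that $V^*(s)=\max_aQ^*(s,a)$, and the optimal actions are those attaining this maximum [6].

Since $T(s,a,\cdot)$ is a probability distribution, $\|Q_V-Q^*\|\le\gamma\|V-V^*\|$. Taking maxima over the actions gives

$$\Big|\max_aQ_V(s,a)-V^*(s)\Big|\le\gamma\|V-V^*\|. \tag{2}$$

### B. Learning the Values

From an arbitrary fixed table $V_0$, TD-Learning computes

$$V_{t+1}(s)=(1-\alpha_t(s))V_t(s)+\alpha_t(s)\big(r_t+\gamma V_t(s_{t+1})\big), \tag{3}$$

where $\alpha_t(s)=0$ for $s\ne s_t$. Each $V_t$ is $P_t$-measurable. It is also square-integrable, because $\|V_{t+1}\|\le\|V_t\|+|r_t|$. For every state $s$, the sequence $\alpha_t=\alpha_t(s)$ is required to satisfy

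$$\alpha_t\in[0,1],\qquad\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty\qquad\text{w.p.1}. \tag{4}$$

Updates of this form have been analyzed many times, notably for Q-Learning [7] and SARSA [3]. General convergence theorems are given in [4]–[6] and [8], and more recent treatments by supermartingale methods in [9] and [10].

Elementary arguments exist in more restricted settings. For bounded rewards, Gosavi [11] bounds the iterates of Q-Learning by induction. For deterministic rewards, Regehr and Ayoub [12] prove its convergence through the action-replay process of [7]. Chandak [13] obtains finite-time bounds by subtracting a running average of the noise, when all coordinates share one deterministic learning rate.

### C. Selecting Actions

Write $Q_t=Q_{V_t}$, so that

$$E_t\{r_t+\gamma V_t(s_{t+1})\}=\sum_a\pi_t(s_t,a)Q_t(s_t,a). \tag{5}$$

Under a greedy policy, (3) is therefore a noisy form of value iteration. This view is familiar from the work on optimistic policy iteration [6], [14].

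Let $\epsilon_t(s)$ be the probability that $\pi_t(s,\cdot)$ gives to actions that do not maximize $Q_t(s,\cdot)$. The policy is *greedy in the limit* if $\epsilon_t(s)\to0$ w.p.1 for every $s$. The lookahead value lost by exploring is

$$g_t(s)=\max_aQ_t(s,a)-\sum_a\pi_t(s,a)Q_t(s,a).$$

Since $\|Q_t\|\le\|R\|+\gamma\|V_t\|$, we have

$$0\le g_t(s)\le2\epsilon_t(s)\big(\|R\|+\gamma\|V_t\|\big). \tag{6}$$

## III. Convergence

We use the martingale convergence theorem in the following form [15, Sec. 12.13]. If each $d_t$ is square-integrable and $P_{t+1}$-measurable with $E_t\{d_t\}=0$, and if $\sum_tE_t\{d_t^2\}<\infty$ w.p.1, then $\sum_td_t$ converges w.p.1.

### A. Running Averages

The first lemma says that, in the limit, a running average is no larger than the conditional means of its inputs. It is a variant of the classical fact that such averages remove zero-mean noise [5], [6]. Adding the tail of the noise series to the iterate is the perturbed state device described in [16]. Vanishing martingale tails are also used for Q-Learning in [17].

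*Lemma 1:* Let $\alpha_t$ be $P_t$-measurable and satisfy (4). Let $y_t$ be square-integrable and $P_{t+1}$-measurable, with $\sup_tE_t\{y_t^2\}<\infty$ w.p.1, where the supremum may be random. If real random variables $x_t$ satisfy

$$x_{t+1}=(1-\alpha_t)x_t+\alpha_ty_t,$$

then w.p.1

$$\limsup_t|x_t|\le\limsup_t|E_t\{y_t\}|<\infty.$$

*Proof:* Put $m_t=E_t\{y_t\}$. Both $m_t^2$ and $E_t\{(y_t-m_t)^2\}$ are at most $E_t\{y_t^2\}$. So w.p.1 the sequence $m_t$ is bounded and, by (4) and martingale convergence, the series $\sum_t\alpha_t(y_t-m_t)$ converges. Fix a sample path on which these facts and (4) hold. The tails

$$e_t=\sum_{k\ge t}\alpha_k(y_k-m_k)$$

tend to zero. Since $e_{t+1}=e_t-\alpha_t(y_t-m_t)$, the sequence $z_t=x_t+e_t$ satisfies

$$z_{t+1}=(1-\alpha_t)z_t+\alpha_t(m_t+e_t).$$

Take any $c>\limsup_t|m_t|$. From some time $n$ on we have $|m_t+e_t|\le c$, and hence

$$|z_{t+1}|-c\le(1-\alpha_t)(|z_t|-c)\le\dots\le(|z_n|-c)\prod_{k=n}^{t}(1-\alpha_k).$$

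The product tends to zero because $\sum_k\alpha_k=\infty$. Thus $\limsup_t|x_t|=\limsup_t|z_t|\le c$ for every such $c$. ∎

### B. Bounding the Values

The second lemma extends the induction known for bounded rewards [11]. The rewards themselves need not be bounded, as long as their running averages are.

*Lemma 2:* Let $V$ be updated by (3), and assume (1) and (4). Then under any policy, $\sup_t\|V_t\|<\infty$ w.p.1.

*Proof:* Average the absolute rewards with the learning rates of the algorithm:

$$U_0(s)=|V_0(s)|,\qquad U_{t+1}(s)=(1-\alpha_t(s))U_t(s)+\alpha_t(s)|r_t|.$$

By (1), Lemma 1 applies to each of the finitely many states with $y_t=|r_t|$. Therefore

$$M=\frac{1}{1-\gamma}\,\sup_{t,s}U_t(s)$$

is finite w.p.1. On each path where it is finite, we show by induction on $t$ that

$$\forall s:\quad|V_t(s)|\le U_t(s)+\gamma M\le M. \tag{7}$$

The second inequality always holds, by the choice of $M$, and the first is clear for $t=0$. If (7) holds at time $t$, then (3) gives

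$$|V_{t+1}(s)|\le(1-\alpha_t(s))\big(U_t(s)+\gamma M\big)+\alpha_t(s)\big(|r_t|+\gamma M\big)=U_{t+1}(s)+\gamma M.\qquad∎$$

The induction takes no expectations, so it does not matter that $M$ depends on the whole path.

### C. Convergence of the Values

We can now prove the main theorem of [2].

*Theorem 1:* The values $V_t$ converge to $V^*$ w.p.1 under the following assumptions:

1) The values are kept in a lookup table and updated by (3).
2) For every $s$, the learning rates $\alpha_t(s)$ satisfy (4) and vanish when $s\ne s_t$.
3) The rewards have finite variance, so that (1) holds.
4) The policy is greedy in the limit.

*Proof:* Let $\Delta_t=V_t-V^*$ and $L=\limsup_t\|\Delta_t\|$. By Lemma 2 and (6), w.p.1 we have $L<\infty$ and $g_t(s)\to0$ for every $s$.

Fix a state $s$. Put $y_t=r_t+\gamma V_t(s_{t+1})-V^*(s)$ if $s_t=s$, and $y_t=0$ otherwise. Then

$$\Delta_{t+1}(s)=(1-\alpha_t(s))\Delta_t(s)+\alpha_t(s)y_t.$$

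We have $E_t\{y_t^2\}\le2C+2(\|V_t\|+\|V^*\|)^2$, so $y_t$ is square-integrable, and $\sup_tE_t\{y_t^2\}<\infty$ w.p.1 by Lemma 2.

When $s_t=s$, equation (5) gives $E_t\{y_t\}=\max_aQ_t(s,a)-V^*(s)-g_t(s)$. By (2), at all times

$$|E_t\{y_t\}|\le\gamma\|\Delta_t\|+g_t(s). \tag{8}$$

Lemma 1 now yields $\limsup_t|\Delta_t(s)|\le\gamma L$ w.p.1. Taking the maximum over the finitely many states gives $L\le\gamma L$. As $L$ is finite and $\gamma<1$, it follows that $L=0$. ∎

The theorem covers every GLIE policy. Exploration matters only in that it makes $\sum_t\alpha_t(s)=\infty$ possible, and no unichain assumption is used. Assumption 4 serves only to give $g_t(s)\to0$, so the theorem also holds if that is taken as the definition of greediness in the limit.

*Corollary 1:* Under the assumptions of Theorem 1, $\pi_t(s,a)\to0$ w.p.1 whenever $a$ is not optimal in $s$. In particular, if the optimal policy $\pi^*$ is unique, then $\pi_t\to\pi^*$ w.p.1.

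*Proof:* By (2) and $\|Q_t-Q^*\|\le\gamma\|\Delta_t\|$,

$$\sum_a\pi_t(s,a)\big(V^*(s)-Q^*(s,a)\big)\le g_t(s)+2\gamma\|\Delta_t\|\to0.$$

Each difference $V^*(s)-Q^*(s,a)$ is nonnegative, and it is positive when $a$ is not optimal. ∎

## IV. Direct Convergence of V and Earlier Proofs

Van Hasselt and Wiering argue that a direct analysis of $V_t-V^*$ fails [2, Sec. IV], and for this reason they pass to values on $S\times A\times S$. Their third attempt comes close to (8), but it adds and subtracts $\max_a\pi_t(s_t,a)Q_t(s_t,a)$ where $\max_aQ_t(s_t,a)$ is needed. Without the factor $\pi_t(s_t,a)$ the obstacle disappears. In their numerical example, $\max_aQ_t(s_t,a)=1.1$, $V^*(s_t)=2$ and $\gamma\|\Delta_t\|=0.9$, so (2) holds with equality.

With this correction, Theorem 1 can also be deduced from a general result on perturbed contractions, such as [6, Prop. 4.5]. That is the simplest route we know through earlier results, but it leaves the work to the cited proposition. Written out as in [5] and [6], it has three parts, and Section III shortens or removes each of them.

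1) *Averaging the noise.* The classical proof applies a supermartingale convergence theorem to the squared noise average, and it also needs averages restarted at later times. Lemma 1 uses one convergent series and no restarts.

2) *Bounding the values.* The classical proof divides the noise by an adaptive scale, which is raised whenever the iterates outgrow it. It then shows by contradiction that the scale is raised only finitely often. This whole argument is replaced by the one-line induction for (7).

3) *Contracting the error.* The classical proof constructs a sequence of shrinking boxes, with a random entry time and new comparison processes for each box. Because Lemma 1 allows inputs with nonzero means, this reduces to $L\le\gamma L$.

The second item is the main saving, and we know of no earlier use of the bound (7). It works because the sampled target itself satisfies

$$|r_t+\gamma V_t(s_{t+1})|\le|r_t|+\gamma\|V_t\|.$$

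The general theorems assume only bounds on the conditional mean and variance of the target, and so they cannot use this information. In exchange they apply to processes that Lemma 2 does not cover.

## V. Conclusion

We have given a self-contained proof that Model-Based TD-Learning converges to $V^*$ under the assumptions of van Hasselt and Wiering, and that the policy concentrates on optimal actions. The proof works directly with the state values and treats deterministic and stochastic rewards together. Its only probabilistic convergence argument is Lemma 1, which gives boundedness when applied to the absolute rewards and convergence when applied to the errors.
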